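# On the Euclidean matching problem above one dimension: correlation functions, universality and its breakdown in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal matching of $N$ uniform random points on the $d$-dimensional torus to a grid, or to $N$ other such points, with cost $|x-y|^p$, $1<p<\infty$. For $d\ge3$ we prove that, on every scale much larger than the spacing of the points, the displacement field is asymptotically equal in mean square to the Coulomb field of the points. On these scales its correlation function is therefore independent of $p$. For $d=2$ and $p\neq2$ we prove that this fails at intermediate scales: the field has a divergence-free part of the same order as the Coulomb part.

## I. Introduction

Take two sets of $N$ vertices and give a weight to every pair formed by one vertex of each. The assignment problem asks for the bijection of least total weight. In its random Euclidean version the vertices are random points and the weight is a function of their distance. The solution is then a field of displacements, whose spatial correlations can be studied.

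We work on $\mathbb R^d/\mathbb Z^d$ and put $L=N^{1/d}$. The points $x_1,\dots,x_N$ are independent and uniform. The points $y_1,\dots,y_N$ either form a cubic grid (*grid–Poisson* problem, $\beta=1$) or are a second independent uniform sample (*Poisson–Poisson* problem, $\beta=2$). For fixed $p\in(1,\infty)$, let $\pi$ be the almost surely unique minimizer of
$$\sum_{i}\operatorname{dist}(x_i,y_{\pi(i)})^p,$$
and let $m_i$ be the shortest vector from $x_i$ to $y_{\pi(i)}$.

On the circle, Caracciolo and Sicuro [1], building on [2], found that the correlation function of $\sqrt N m$ is $c_p-|\tau|(1-|\tau|)/2$. Up to a constant, this is the Green function of the Laplacian. They suggested that all strictly convex costs in one dimension form a single universality class. The ordering of the optimal matching, which lies behind this result, is lost for $d\ge2$.

For $p=2$ the Green function was predicted in higher dimension by linearizing the Monge–Ampère equation [3]. The linearization was justified in the plane in [4]. Goldman and Huesmann [5] proved the Gaussian limit of the displacement for $p=2$ and $d=2,3$, for points matched to Lebesgue measure. For $p\ne2$, optimality makes $|m|^{p-2}m$ a gradient, rather than $m$, and the same reasoning leads to a nonlinear equation of $p$-Laplace type. This equation has given the leading planar cost [6] and regularity estimates [7], but it offers no reason to expect universality.

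To state our results, define for $k\in\mathbb Z^d$
$$\hat m(k)=\frac1{\sqrt N}\sum_j m_j\,\mathrm e^{-2\pi\mathrm ik\cdot x_j},\qquad
\hat Z(k)=\frac{\mathrm ik}{2\pi|k|^2\sqrt N}\sum_j\left(\mathrm e^{-2\pi\mathrm ik\cdot y_j}-\mathrm e^{-2\pi\mathrm ik\cdot x_j}\right),$$
with $\hat Z(0)=0$. The Coulomb field $Z$ does not depend on $p$, and $\mathbb E|\hat Z(k)|^2=\beta/(4\pi^2|k|^2)$ for $0<|k|_\infty<L$.

**Theorem 1.** *Let $d\ge3$ and $1<p<\infty$. In both problems, for every sequence $K=K_N$ with $1\le K=o(L)$,*
$$\sum_{|k|_\infty\le K}\mathbb E\big|\hat m(k)-\hat Z(k)\big|^2=o(K^{d-2}).\tag{1}$$

The same sum for $\hat Z$ alone has order $K^{d-2}$. In particular, any finite set of modes of $m$ has a Gaussian limit that does not depend on $p$.

The correlation function is the measure $\mathcal G_N=N^{-1}\mathbb E\sum_{i,j}m_i\cdot m_j\,\delta_{x_i-x_j}$, whose Fourier coefficients are $\mathbb E|\hat m(k)|^2$. Let $G$ be the mean-zero Green function of $-\Delta$ on the torus, and extend both periodically. By (1) and Parseval's identity,
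$$\int_{\mathbb R^d}\zeta(x/\varepsilon)\,\big[\mathcal G_N(dx)-\beta G(x)\,dx\big]=o(\varepsilon^2),\qquad L^{-1}\ll\varepsilon\le1,\tag{2}$$
for every Schwartz function $\zeta$ with compactly supported Fourier transform. Here $\varepsilon^2$ is the order of the term containing $G$.

The plane behaves differently. Let $\hat m^\perp(k)$ be the component of $\hat m(k)$ orthogonal to $k$. The Coulomb field has no such component.

**Theorem 2.** *Let $d=2$ and $1<p<\infty$. In both problems, put*
$$D_N(\epsilon)=\frac1{\log N}\sum_{L^\epsilon<|k|_\infty\le L^{1-\epsilon}}\mathbb E|\hat m^\perp(k)|^2 .$$
*If $p=2$, then $D_N(\epsilon)\to0$ for every $\epsilon>0$. If $p\neq2$, then $\liminf_ND_N(\epsilon)>0$ for some $\epsilon>0$.*

We prove Theorem 1 by bounding variances in terms of an electrical network (Section II), which obeys Ohm's law with a scalar conductivity (Section III). The conductivity then drops out of the answer (Section IV). Theorem 2 is proved in Section V.

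Several ingredients have precedents. The spanning tree of Section II was studied by Caracciolo, Sicuro and Sportiello [8]. Mordant [9] used a change of variables to dual potentials and trees for independent weights. Feng [10] related fluctuations of the quadratic cost to a random walk on transport cells. Lemma 4 is a variant of the uniqueness theorem of Huesmann and Sturm [11], and Lemmas 3 and 5 adapt standard homogenization arguments [12].

## II. An exact representation of the optimal matching

From now on all lengths are multiplied by $L$. The torus $\mathbb T_L$ has volume $N$, and we identify objects on it with periodic objects on $\mathbb R^d$. We shift the whole configuration by a uniform vector. This multiplies $\hat m(k)$ and $\hat Z(k)$ by the same phase and makes both problems stationary.

We write $c(x)=|x|^p/p$ and $q=p/(p-1)$. An overline is a spatial average, $\|\cdot\|$ is the norm of $L^2(\mathbb T_L)$, and $\gamma_\ell$ is the Gaussian kernel of width $\ell$. Let $P_K$ be the projection on the modes $|k|_\infty\le K$, and $\Pi$ the projection on gradients. Both are bounded on $L^s$, $1<s<\infty$, uniformly in $K$ and $L$. Sections II–IV and the appendices assume $d\geq3$.

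In this section the $y_j$ are fixed. We call them and their periodic copies *sites*. Given periodic weights $w$ on the sites, put
$$\phi(x)=\max_y\,[\,w(y)-c(y-x)\,].\tag{3}$$
The maximizer $T(x)$ is unique for almost every $x$. With $m(x)=T(x)-x$, we have $\nabla\phi=\nabla c(m)$. The *cell* of $y$ is $T^{-1}(y)$, and $M_y$ is its volume.

For $e=(y,y')$, the *facet* $F_e$ is the set where both sites are maximizers. On it we define
$$\kappa=|\nabla c(y'-x)-\nabla c(y-x)|,\qquad d\sigma=\kappa^{-1}d\mathcal H^{d-1},\qquad\sigma_e=\sigma(F_e).$$
The pairs with $\sigma_e>0$, taken modulo periods, are the edges of a network with conductances $\sigma_e$. For a function $v$ on the sites we write
$$[v]_e=v(y')-v(y),\qquad V=v\circ T,\qquad\mathcal E(v)=\sum_e\sigma_e[v]_e^2 .$$
Let $f(x,y)$ be continuous in $x$ and invariant under simultaneous translation by periods. We associate with it
$$H=\int_{\mathbb T_L}f(x,T(x))\,dx,\qquad g_e=\frac1{\sigma_e}\int_{F_e}\big(f(x,y')-f(x,y)\big)\,d\sigma .$$

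Appendix A proves the following facts when all the $M_y$ are positive.

**(a)** The points with three maximizers form an $\mathcal H^{d-1}$-null set. The measure $DV$ consists of the jumps $[v]$ across the facets, and the network is connected.

**(b)** Facet integrals depend continuously on the sites and weights. The function $H$ is $C^1$ in $w$, with $\delta H=\sum_e\sigma_eg_e[\delta w]_e$.

**(c)** Modulo constants, $w\mapsto M$ is a diffeomorphism onto the simplex $\{M_y>0,\ \sum M_y=N\}$. Its differential is the Laplacian of the network.

**Lemma 1.** *Almost surely there are weights $w$, unique up to a constant, such that all $M_y>0$, each of $x_1,\dots,x_{N-1}$ lies on exactly one facet, and the corresponding edges form a spanning tree. The vector $M$ is uniform on the simplex. Given $w$, the tree has probability proportional to $\prod\sigma_e$. Given the tree as well, the points on its facets are independent, with laws $d\sigma/\sigma_e$.*

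*Root the tree at $T(x_N)$. The optimal matching sends $x_N$ to the root, and every other point to the endpoint of its edge farther from the root.*

*Proof.* Suppose that such weights exist, and root the tree at any site $y$. The stated rule matches each of $x_1,\dots,x_{N-1}$ to a maximizer in (3). It is therefore optimal among the matchings that avoid $y$, and its cost is $\sum_{y'\ne y}w(y')-\sum_{i<N}\phi(x_i)$. These optimal costs determine $w$ up to a constant, and hence determine the tree. Adding $x_N$ gives the last assertion.

Now fix a labelled tree, with edges $e_i=(y,y')$. The numbers $c(y'-x_i)-c(y-x_i)=[w]_{e_i}$ are related by a unimodular linear map to $w$, normalized to vanish at one site. The coarea formula gives
$$dx_1\cdots dx_{N-1}=dw\,\prod_i d\sigma(x_i).$$
We integrate over the facets and sum over labellings and trees. By the matrix-tree theorem and (c), the resulting measure is
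$$\frac{(N-1)!}{N^{N-1}}\sum_{\rm trees}\prod_e\sigma_e\;dw=\frac{(N-1)!}{N^{N-1}}\,dM_{y_1}\cdots dM_{y_{N-1}}.$$
Its total mass is one. This proves almost sure existence together with the stated laws. ∎

**Lemma 2.** *Let $F=\sum_if(x_i,x_i+m_i)$, and let $v$ minimize $\sum_e\sigma_e([v]_e-g_e)^2$. For fixed sites,*
$$\operatorname{Var}F\le3\,\mathbb E\left(\|V-\overline V\|^2+\|f(\cdot,T)\|^2\right).\tag{4}$$

*Proof.* By (b), (c) and the equation for $v$,
$$\delta H=\sum_e\sigma_e[v]_e[\delta w]_e=\sum_yv(y)\,\delta M_y.$$
Write $M_y=NE_y/E$, where the $E_y$ are independent standard exponentials and $E$ is their sum. Then $\partial H/\partial E_y=(N/E)(v(y)-\overline V)$. We tensorize the Poincaré inequality $\operatorname{Var}\varphi(E_y)\le\mathbb E[E_y\varphi'(E_y)^2]$. Since $E$ is independent of $M$ and $\mathbb E[N/E]\le2$, we obtain
$$\operatorname{Var}H\le2\,\mathbb E\|V-\overline V\|^2.$$

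Let $F^y$ be the sum of the first $N-1$ terms of $F$ when the root is $y$. Moving the root reverses the edges of one path. Thus $F^y-F^{y'}$ is the sum of the jumps of $f$ along the tree path from $y$ to $y'$. By Kirchhoff's theorem [13], the mean of this oriented path is the unit electrical current $\theta$ from $y$ to $y'$. Since $\theta/\sigma$ is a gradient,
$$\mathbb E[F^y-F^{y'}\mid w]=\sum_e\theta_eg_e=\sum_e\theta_e[v]_e=v(y')-v(y).$$
With $f_N=f(x_N,T(x_N))$, it follows that $\mathbb E[F\mid w,x_N]$ equals $f_N-V(x_N)$ plus a function of $w$. Exchangeability now gives
$$\operatorname{Var}F=N\operatorname{Cov}(f_N,F)=\operatorname{Cov}(H,F)+N\,\mathbb E\operatorname{Cov}\big(f_N,f_N-V(x_N)\mid w\big).$$
Use $2\operatorname{Cov}(H,F)\le\operatorname{Var}H+\operatorname{Var}F$ and the Cauchy–Schwarz inequality to obtain (4). ∎

## III. The infinite network and Ohm's law

We now average over the sites too. Appendix B proves that
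$$\sup_N\mathbb E|m(0)|^n<\infty\quad(n\ge1),\qquad|y-x|^{p+d}\le C\int_{B(x,|y-x|)}|m|^p,\tag{5}$$
where $y$ is any maximizer at $x$.

Call a stationary field *tame* if all its moments are bounded uniformly in $N$. The letter $\Lambda\geq1$ denotes a tame function of the network that may change from line to line. By (5) and the maximal inequality, a maximizer $y$ at $x$ satisfies
$$|y-x|\le\rho+\Lambda(z)\quad\text{if }x\text{ or }y\text{ belongs to }B(z,\rho).\tag{6}$$
Since $w\circ T=\phi+c(m)$ and $|\nabla\phi|=|m|^{p-1}$, this gives
$$|w(y)-\phi(0)|\le C(|y|+\Lambda(0))^p.\tag{7}$$

Nearby random sites may have very large conductances, so we treat them separately. Fix $r_0<1$ with $|B(0,r_0)|<1/2$. An edge is *short* if its length is less than $r_0$, and *long* otherwise. Joining all pairs of sites closer than $r_0$ defines *clusters*. On the grid these are single sites. For random sites their sizes have exponential tails, by comparison with a subcritical branching process.

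We condition on the event that no cluster winds around the torus. Its complement has probability at most $CN\mathrm e^{-L/C}$, and contributes negligibly to the polynomially bounded variances below. Let $y^*$ be the site with the largest cell in the cluster of $y$.

The number of sites in $B(z,\Lambda(z))$ and the sizes of their clusters are tame: split according to the integer part of $\Lambda(z)$ and use Cauchy–Schwarz. Consequently, by (6) and (A1), the facets inside $B(z,2)$ have total area at most $\Lambda(z)$. On them $\kappa\le\Lambda(z)$, and for long edges also $\kappa\ge1/\Lambda(z)$.

Put $\mathcal E_z(v)=\int_{B(z,2)}[v]^2d\sigma$. Then
$$|DV|(B(z,2))^2+\min_{s\in\mathbb R}\int_{B(z,2)}|V-s|^2\le\Lambda(z)\,\mathcal E_z(v).\tag{8}$$
The first term is bounded by Cauchy–Schwarz. For the second, let $s_1<\dots<s_n$ be the values of $V$ in the ball, and take for $s$ a median. By the relative isoperimetric inequality, the integral is at most
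$$Cn\sum_l(s_{l+1}-s_l)^2\operatorname{Per}\big(\{V>s_l\};B(z,2)\big)\le Cn\int_{B(z,2)}[v]^2d\mathcal H^{d-1}.$$

We pass to the limit $N\to\infty$ on bounded regions. By (6) and (7), the sites, volumes and weight differences converge in law along subsequences. We realize this convergence almost surely, together with that of $\Lambda(0)$.

The limit $\omega$ of the sites and volumes is a shifted lattice or a Poisson process, with independent exponential marks. It is ergodic. By (6), the cells converge and keep their volumes, so (b) gives convergence of the conductances. The limit is stationary and invariant under the symmetries of the cube. Estimates (5)–(8) continue to hold.

On the infinite network, the overline of a quantity attached to pairs of sites denotes its sum per unit volume. Call $v$ *admissible* if its increments are stationary jointly with the network, possibly on a larger probability space, and $\mathbb E|DV|(B(0,1))<\infty$. Its *slope* is the invariant random vector $\overline{DV}$. The functions $b\cdot y$ and $b\cdot y^*$ have slope $b$, and $w$ has slope $\overline{\nabla\phi}$.

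**Lemma 3.** *Let $v$ be admissible with slope zero. Let $\theta$ be a jointly stationary, locally finite, divergence-free flow on pairs of sites. If $|\theta[v]|$ and $|\theta[y^*]|$ have finite mean per unit volume, then $\overline{\theta[v]}=0$.*

*Proof.* By the ergodic theorem and compactness in $BV$, there are constants $s_R$ such that $(V(R\,\cdot)-s_R)/R\to0$ in $L^1_{\rm loc}$. For small $\delta$, all but a small fraction of the cells have volume at least $\delta$ and lie within $1/\delta$ of their site. So, for each $\epsilon>0$, only $o(R^d)$ sites of $B(0,2R)$ satisfy $|v-s_R|>\epsilon R$.

Let $\tilde v$ be $v-s_R$ truncated at $\pm2\epsilon R$, and let $\zeta(y)=(1-|y^*|/R)_+$. Expand $\sum\theta[\zeta\tilde v]=0$ by the product rule. The term containing $[\zeta]$ is $O(\epsilon R^d)$ in mean. In the other term, $|[\tilde v]|\le|[v]|$. The two increments agree unless the pair contains an exceptional site or $|[v]|>\epsilon R$. By uniform integrability, these pairs contribute $o(R^d)$. After division by $R^d$, this term thus tends to $\overline{\theta[v]}\int(1-|x|)_+dx$. Let $\epsilon\to0$. ∎

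**Lemma 4.** *The infinite network is a function of $\omega$. In particular it is ergodic.*

*Proof.* We first show that
$$\mathbb E\,\overline{\nabla\phi}=0,\qquad\mathbb E\big[\overline{\nabla\phi}\cdot\overline m\big]=0.\tag{9}$$
The first identity follows from periodicity at finite $N$ and (5).

For the second, take $N$ finite, $\phi_\ell=\gamma_\ell*\phi$ and $\mu=\sum M_y\delta_y$. Then
$$\int\big(\phi_\ell(T(x))-\phi_\ell(x)\big)\,dx=\int\phi\;\gamma_\ell*(\mu-1).$$
For $k\ne0$, the sum $\sum M_y\mathrm e^{-2\pi\mathrm ik\cdot y/L}$ has second moment $O(N)$. The only exceptions are the modes $k\in L\mathbb Z^d$ on the grid, which $\gamma_\ell$ damps exponentially. Hence
$$\mathbb E\|\nabla\Delta^{-1}\gamma_\ell*(\mu-1)\|^2\le CN\ell^{2-d}.$$
On the left we use Taylor's formula and the bound $|D^2\phi_\ell(x)|\le\ell^{-1}(1+|x|)^{d+1}\Lambda(0)$, which follows from the maximal inequality. The result is $|\mathbb E\,\nabla\phi_\ell(0)\cdot m(0)|\le C\ell^{-1/2}$. Letting $N\to\infty$ and then $\ell\to\infty$ proves (9).

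Now let $w,w'$ be conditionally independent copies given $\omega$. The flow
$$\theta_{yy'}=|\{T=y,\,T'=y'\}|-|\{T=y',\,T'=y\}|$$
is divergence-free, since both maps have the same cell volumes. Apply Lemma 3 to $w-\overline{\nabla\phi}\cdot y$, using (7) for integrability. We obtain
$$\mathbb E\big[w(T'(0))-w(T(0))\big]=\mathbb E\big[\overline{\nabla\phi}\cdot(\overline{m'}-\overline m)\big].$$
By ergodicity of $\omega$ and (9), $\mathbb E[\overline{\nabla\phi}\mid\omega]=0$. Conditional independence and (9) then show that the right side vanishes.

Since also $\mathbb Ec(m'(0))=\mathbb Ec(m(0))$, the nonnegative variable $\phi(0)-w(T'(0))+c(m'(0))$ has mean zero. Thus $T'=T$ almost everywhere, and $T$ is a function of $\omega$. Finally, $T$ determines $\phi$ and $w$ up to a constant. ∎

**Lemma 5 (Ohm's law).** *There is a constant $a>0$ such that every admissible harmonic function $v$ of finite mean energy satisfies $\overline{\sigma[v][y^*]}=a\,\overline{DV}$.*

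*Proof.* Consider the functions of finite mean energy whose increments are stationary functions of $\omega$. Modulo constants, they form a Hilbert space with squared norm $\overline{\sigma[v]^2}$. By (8), the slope is a bounded linear map on this space. It is onto $\mathbb R^d$, because $b\cdot y^*$ has finite energy.

Let $\chi^b$ be the element of least norm with slope $b$. It is linear in $b$. It is orthogonal to every bounded stationary function supported on sites of bounded total conductance, so it is harmonic. Cubic symmetry gives $\overline{\sigma[\chi^b][\chi^{b'}]}=a\,b\cdot b'$, and $a>0$ because the slope is a bounded map.

Let $b=\overline{DV}$, which is square integrable by (8) and Lemma 4. Apply Lemma 3 first to the flow $\sigma[v]$ and the function $b'\cdot y^*-\chi^{b'}$, and then to the flow $\sigma[\chi^{b'}]$ and the function $v-\chi^b$. This gives
$$\overline{\sigma[v][b'\cdot y^*]}=\overline{\sigma[v][\chi^{b'}]}=\overline{\sigma[\chi^b][\chi^{b'}]}=a\,b\cdot b'.\qquad∎$$

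## IV. Correlation function in three or more dimensions

We now prove Theorem 1. Let $\psi$ be a real vector field in the range of $P_K$, with $\Pi\psi=\nabla h$ and $\psi^\perp=\psi-\nabla h$. Take
$$f(x,y)=\psi(x)\cdot(y-x)-h(y)+h(x).\tag{10}$$
The sum of $\mathbb EF^2$ over an orthonormal basis of such fields is $L^2$ times the left side of (1). Also $\mathbb EF=0$, by stationarity for $k\neq0$ and by reflection for $k=0$.

On the grid, $\mathbb E[F\mid y]=0$ for $K<L$ by the same symmetries, so Lemma 2 bounds $\mathbb EF^2$. For two random samples we use
$$\operatorname{Var}F\le\mathbb E\operatorname{Var}(F\mid y)+\mathbb E\operatorname{Var}(F\mid x).$$
Exchanging the samples turns the last term into the first, with $\psi(y)$ in place of $\psi(x)$ in (10). Everything below applies to either choice.

For a random operator $A$, put $|A|_n=\big(\mathbb E\operatorname{tr}(A^*A)^{n/2}\big)^{1/n}$. By Lemma 2, it suffices to show that the operators $\psi\mapsto V-\overline V$ and $\psi\mapsto f(\cdot,T)$ satisfy
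$$|\cdot|_2=o\big(LK^{d/2-1}\big).\tag{11}$$

These norms obey Hölder's inequality. We also use the Kato–Seiler–Simon inequality [14], whose proof by interpolation between $n=2$ and $n=\infty$ applies on the torus. For a Fourier multiplier $Q$ with symbol $Q_k$, it gives
$$|Q\Lambda^{1/2}|_n\le C_n\Big(\sum_k|Q_k|^n\Big)^{1/n},\qquad 2\le n<\infty.\tag{12}$$

*Removal of the short edges.* Let $u$ minimize $\sum_{\rm short}\sigma_e([u]_e-g_e)^2$, with zero sum on each component of the graph of short edges. A difference of values of $u$ in a component is the pairing of $g$ with a unit current. Such a current is at most one on each edge, so
$$|u(y)|\le\sum_{e\text{ short, in the cluster of }y}|g_e|.\tag{13}$$
Set $g'=g-[u]$ on long edges and $g'=0$ on short edges. The flow $\sigma(g-[u])$ restricted to the short edges is divergence-free. Hence $v'=v-u$ minimizes $\sum\sigma([v']-g')^2$, and $\mathcal E(v')\le\sum\sigma g'^2$.

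By (6), the values of $f(\cdot,T)$, $u\circ T$ and $g'$ in $B(z,2)$ involve $\psi$, $\nabla\psi$ and $\nabla h$ only within distance $\Lambda(z)$ of $z$. Since $K\le L$, the field $\psi$ is unchanged by convolution with a fixed Schwartz kernel. So, for $\rho\ge1$,
$$\sup_{B(z,\rho)}\big(|\psi|^2+|\nabla\psi|^2\big)\le C\rho^{d+1}\int_{\mathbb R^d}\frac{|\psi(x)|^2\,dx}{(1+|x-z|)^{d+1}},$$
and likewise for $\nabla h$. With (13) and the bounds on long edges, this gives
$$\|f(\cdot,T)\|^2+\|u\circ T\|^2+\sum_e\sigma_eg_e'^2\le\int_{\mathbb T_L}\Lambda\,\big(|\psi|^2+|\Pi\psi|^2\big).\tag{14}$$

By (12), the operators $\psi\mapsto f(\cdot,T)$ and $\psi\mapsto u\circ T$ have $|\cdot|_2\le CK^{d/2}$, so they satisfy (11). The operator $\mathsf S:\psi\mapsto v'$, with values normed by $\mathcal E^{1/2}$, satisfies
$$|\mathsf S|_n\le C_nK^{d/n},\qquad n\ge2.\tag{15}$$

*Reduction to modes of order $K$.* Let $V'=v'\circ T$, and let $U$ be its average over unit balls. By (8),
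$$\|V'-U\|^2\le\int\Lambda(z)\mathcal E_z(v')\,dz,\qquad|\nabla U(z)|^2\le\Lambda(z)\mathcal E_z(v').$$
The first integral equals $\sum_e\Lambda_e\sigma_e[v']_e^2$, where $\Lambda_e$ is a constant times an average of $\Lambda$ near $F_e$. By Jensen's inequality, $\mathbb E\sum_e\Lambda_e^d\le CN$. Thus the operator $v'\mapsto V'-U$ has $|\cdot|_{2d}\le CL^{1/2}$. By Hölder's inequality and (15), its contribution to (11) is at most $C(K/L)^{1/2}LK^{d/2-1}$.

The second bound shows that $v'\mapsto\nabla U$ is $\Lambda^{1/2}$ times a uniformly bounded operator. We recover $U-\overline U$ from $\nabla U$ by a multiplier of size $L/(2\pi|k|)$.

Fix $\delta\in(0,1)$. Apply (12) with $n=5/2<d$ to the modes $0<|k|_\infty\le\delta K$, and with $n=2d$ to the modes $|k|_\infty>K/\delta$. By Hölder's inequality and (15), these two ranges contribute at most
$$C\big(\delta^{1/5}+\delta^{1/2}\big)LK^{d/2-1}.$$
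It remains to prove, for fixed $\delta$, that
$$|A|_2=o(K^{d/2}),\qquad A\psi=P_{K/\delta}\nabla U.\tag{16}$$

*A random test field.* Choose $\psi=(N/K^d)^{1/2}\sum_l\xi_l\psi_l$, where the $\psi_l$ are an orthonormal basis and the $\xi_l$ are standard Gaussians, independent of each other and of the network. This field is stationary with bounded variance. Moreover $\nabla\psi$ and $D^2h$ have size $O(K/L)$, and
$$\mathbb E|A\psi(0)|^2=K^{-d}|A|_2^2.$$
Given the network, $A\psi(0)$ is Gaussian with covariance $NK^{-d}(AA^*)(0,0)$. Since $A=P_{K/\delta}A$, Cauchy–Schwarz gives
$$\mathbb E|A\psi(0)|^4\le C_\delta K^{-d}|A|_4^4\le C_\delta,$$
where the last step uses (12) and (15) with $n=8$. So (16) follows once $A\psi(0)\to0$ in probability. It suffices to prove this along a further subsequence of any given subsequence.

*Application of Ohm's law.* The flow $\theta=\sigma([v']-g')$ is divergence-free. By (14), its mean energy per unit volume is bounded, as is that of $v'$. The increments of $v'$ are tight by (8), since the cell volumes have positive limits. We may therefore assume that the network, $u$, the increments of $v'$, and $\psi^\perp$ converge jointly on bounded regions. The limit of $\psi^\perp$ is a constant random vector $b$.

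By (10), $g_e\to b\cdot[y]_e$. Applying (13) to $g-b\cdot[y]$ shows that $[u]_e\to b\cdot[y]_e$ on short edges. Hence, on every edge of the limit,
$$\theta=\sigma\,[\,v'+u-b\cdot y\,].$$
The function in brackets is harmonic, has finite mean energy, and has slope $\overline{DV'}-b$. Lemma 5 applies to it.

Let $\Theta$ be the vector measure that carries each current $\theta_e$ along the segment from $y^*$ to $y'^*$. It is divergence-free, and only long edges contribute to it. Put
$$\alpha=\Theta-a\,(DV'-\psi^\perp dx).$$
Lemma 5 says that $\overline\alpha=0$ in the limit.

To return to finite $N$, let $I(z)=\int_{B(z,2)}([v']-g')^2d\sigma$. The part of $\Theta$ that comes from facets in $B(z,2)$ has mass at most $\Lambda(z)I(z)^{1/2}$ and lies within $\Lambda(z)$ of $z$. Therefore
$$|\Theta|(B(x,1))\le\int_{\mathbb R^d}\frac{\Lambda(z)I(z)^{1/2}}{(1+|x-z|)^{d+1}}\,dz.$$
Together with (8), this bounds the local mass of $\alpha$ in every $L^s$, $s<2$. It also shows that distant edges contribute uniformly little. Local convergence and the mean ergodic theorem now give
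$$\lim_{\ell\to\infty}\limsup_N\mathbb E|\gamma_\ell*\alpha(0)|^{3/2}=0.$$

On the torus, $\Pi\alpha=-a\,DV'$. Since $\Pi$ and $P_{K/\delta}$ are bounded on $L^{3/2}$, the same limit holds for $\gamma_\ell*A\psi$. Finally, $A\psi$ has only wavelengths of order at least $\delta L/K\to\infty$. So $A\psi-\gamma_\ell*A\psi\to0$ in mean square for fixed $\ell$. This proves (16) and Theorem 1. ∎

## V. Correlation function in two dimensions

We prove Theorem 2 by comparing costs. For $p\neq2$, the Coulomb field can be made cheaper by adding a divergence-free field. This is the mechanism behind the variational formula of [6]. The smoothing argument follows [4].

Put $t=\log L$, $\mu=\sum\delta_{x_i}$, $\nu=\sum\delta_{y_i}$ and $Z_\ell=\gamma_\ell*\nabla\Delta^{-1}(\mu-\nu)$. For $\ell\geq1$, this field is a sum of independent, centred, bounded terms with total variance $O(t)$, plus a bounded contribution from the grid. The Lindeberg theorem applies, with convergence of all moments, and the covariances are read from the Fourier series.

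For $\ell=L^{o(1)}$, we find that $Z_\ell(x)/\sqrt t$ tends to a centred Gaussian vector $X$ with covariance $\beta/(4\pi)$ times the identity. The limits at two points at distance $L^{1-o(1)}$ are independent.

*Upper bound on the cost.* Take $\ell=t^{1/4}$ and $\varphi\in C_c^\infty(\mathbb R^2)$. With $\nabla^\perp=(-\partial_2,\partial_1)$, define
$$\Psi=\partial_1\partial_2\Delta^{-2}(\gamma_\ell-\gamma_{L^{1/3}})*(\mu-\nu),\qquad W=\nabla^\perp\Big(\varphi\big(Z_{L^{2/3}}/\sqrt t\big)\,\Psi\Big).$$
In every moment, $\Psi=O(L^{1/3})$ and $\nabla Z_{L^{2/3}}=O(L^{-2/3})$. So the derivative of $\varphi$ contributes $o(1)$ to $W$.

By the same central limit argument, $(Z_\ell,Z_{L^{2/3}},\nabla^\perp\Psi)/\sqrt t$ tends to a Gaussian triple $(X,X',Y)$. Here $X'$ is independent of $(X-X',Y)$, and both $X'$ and $X-X'$ are nondegenerate. The covariance of $X$ and $Y$ is a positive multiple of
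$$\int_{|k|=1}k_1k_2\;k\otimes k^\perp=\frac\pi4\operatorname{diag}(-1,1).$$

Smoothing $\mu$ and $\nu$ moves mass by $O(\ell)=o(\sqrt t)$. Transport between the smoothed measures along their linear interpolation, with flux $Z_\ell+W$. By the Benamou–Brenier inequality, this costs at most
$$\int c(Z_\ell+W)\,\min(\gamma_\ell*\mu,\gamma_\ell*\nu)^{1-p}.$$
The last factor tends to one in every moment. Indeed, a fixed deviation of either density from one has probability at most $C\mathrm e^{-\ell^2/C}$. The density is also at least $C^{-1}\ell^{-2}\mathrm e^{-\rho^2/2\ell^2}$, where the distance $\rho$ to the nearest point has Gaussian tails. Thus
$$\limsup_N t^{-p/2}\,\mathbb Ec(m_1)\le\mathbb Ec\big(X+\varphi(X')Y\big).\tag{17}$$

Let $\tilde c(x)=\mathbb Ec(x+X-X')$. By Gaussian integration by parts, the first variation of the right side at $\varphi=0$ is a positive multiple of
$$\mathbb E\big[\varphi(X')\,(\partial_2^2-\partial_1^2)\tilde c(X')\big].$$
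For $p\ne2$ we have $(\partial_2^2-\partial_1^2)c\neq0$, and Gaussian convolution is injective. So a suitable $\varphi$ gives
$$\limsup_N t^{-p/2}\,\mathbb Ec(m_1)<\mathbb Ec(X)\qquad(p\ne2).\tag{18}$$

*The gradient part of the displacement.* Let $\mathrm e^{\sqrt t}\le r=L^{o(1)}$, and put $J=\gamma_{r^2}*\sum m_i\delta_{x_i}$. The Fourier coefficients of $J$ are those of $\gamma_{r^2}$, normalized to one at $k=0$, times $\hat m(k)$.

By Bernstein's inequality and a union bound, $\sup\gamma_{r^2}*\mu\le1+o(1)$ outside an event of superpolynomially small probability. Jensen's inequality gives
$$\mathbb Ec(J(0))\le(1+o(1))\,\mathbb Ec(m_1)+o(1).\tag{19}$$

The kernel $\mathcal K=D^2\Delta^{-1}\gamma_{r^2}$ on the torus satisfies $\|\mathcal K\|_{L^1}\le Ct$ and $\|\nabla\mathcal K\|_{L^1}\le C/r^2$. We have
$$\Pi J=\sum_i\mathcal K(\cdot-x_i)m_i,\qquad Z_{r^2}=\sum_i\int_0^1\mathcal K(\cdot-x_i-sm_i)m_i\,ds.$$
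Since $\mathbb E|m_1|^p=O(t^{p/2})$ and $p>1$,
$$\mathbb E|\Pi J(0)-Z_{r^2}(0)|\le Ct\,\mathbb E\big[|m_1|\min(1,|m_1|/r)\big]\to0.\tag{20}$$

*The case $p=2$.* By (17) with $\varphi=0$ and (19), $\limsup\mathbb E|J(0)|^2/t\le\mathbb E|X|^2$. By (20) and Fatou's lemma, $\liminf\mathbb E|\Pi J(0)|^2/t\ge\mathbb E|X|^2$. So the mean square of $J-\Pi J$ is $o(t)$. The smoothing multiplier tends to one for $|k|_\infty\le L^{1-\epsilon}$, and therefore $D_N(\epsilon)\to0$.

*The case $p\neq2$.* Suppose that $\liminf D_N(\epsilon)=0$ for all $\epsilon$. Along a subsequence we can choose $\epsilon_N\to0$, with $\epsilon_N\geq t^{-1/2}$, such that $D_N(\epsilon_N)\to0$. Take $r=L^{\epsilon_N}$. The modes of $J$ above $L/r$ are negligible, so (20) gives
$$J=Z_{r^2}+J_0+o(\sqrt t)\quad\text{in mean},\qquad J_0=P_r(J-\Pi J).$$
By (19), $\mathbb E|J_0(0)|^p=O(t^{p/2})$.

Let $\Phi:\mathbb R^2\to\mathbb R^2$ be bounded, continuous and odd. By the asymptotic independence above, $\gamma_{L/r}*\Phi(Z_{r^2}/\sqrt t)\to0$ in mean square. Hence so does $P_r\Phi(Z_{r^2}/\sqrt t)$. This field has all its moments bounded, so it also tends to zero in $L^q$, and its pairing with $J_0/\sqrt t$ vanishes in the limit.

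Young's inequality $c(x)\ge\Phi\cdot x-|\Phi|^q/q$ and (19) now give, along the subsequence,
$$\liminf t^{-p/2}\,\mathbb Ec(m_1)\ge\mathbb E\big[\Phi(X)\cdot X-|\Phi(X)|^q/q\big].$$
The supremum of the right side over $\Phi$ is $\mathbb Ec(X)$. This contradicts (18) and proves Theorem 2. ∎

## VI. Conclusions

On the torus, the universality found in [1] extends to every $d\ge3$ and every cost $|x-y|^p$ with $1<p<\infty$. At distances large compared with the spacing, the correlation function is $\beta G$ in the sense of (2), and even the constant $c_p$ disappears. The exponent enters the large-scale response only through the conductivity $a$, which cancels from the relation between charges and currents.

In two dimensions, every $p\neq2$ produces a transverse component of the same logarithmic order as the Coulomb field. Theorem 2 concerns intermediate scales, and leaves open whether a fixed planar mode has a universal limit. We have not treated open boundary conditions, the endpoints $p=1$ and $p=\infty$, or rates of convergence.

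## Appendix A: Regularity of the cells

Facts (a)–(c) are standard in semi-discrete transport under suitable genericity assumptions [15]. We check them for arbitrary distinct sites, since the grid must be included. We use the elementary bounds
$$\begin{aligned}|\nabla c(z)-\nabla c(z')|&\asymp|z-z'|\,(|z|+|z'|)^{p-2},\\ (\nabla c(z)-\nabla c(z'))\cdot(z-z')&\asymp|z-z'|^2(|z|+|z'|)^{p-2}.\end{aligned}\tag{A1}$$
They show that the set where two sites $y,y'$ tie in (3) is a $C^1$ graph of bounded slope in the direction $y'-y$. Its area in a ball of radius $2$ is thus bounded by a constant.

Suppose that three sites $y_1,y_2,y_3$ tie on a set of positive area. At almost every point $x$ of this set, the pairwise tie surfaces are tangent. The vectors $\nabla c(y_i-x)$ then lie on a line, so the vectors $y_i-x$ are linearly dependent. If the sites are not collinear, $x$ belongs to their plane. This plane meets a tie surface transversally, in a curve. A curve has zero area since $d\ge3$, a contradiction.

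If instead $y_2=sy_1+(1-s)y_3$ with $0<s<1$, then for every $x$
$$s|y_1-x|^2+(1-s)|y_3-x|^2-|y_2-x|^2=s(1-s)|y_1-y_3|^2>0.$$
For $p=2$, one triple tie then makes the expression maximized in (3) for $y_2$ a convex combination of the other two everywhere. This forces $M_{y_2}=0$.

For $p\ne2$, substitute $|y_i-x|^2=(p(w(y_i)-\phi))^{2/p}$. The left side becomes an analytic function of $\phi$. It is not a nonzero constant, because $1$ and distinct translates of a noninteger power are linearly independent. So $\phi$ takes countably many values on the triple ties. Each value confines $x$ to the intersection of two distinct spheres, which has zero area.

This proves the first part of (a). The formula for $DV$ follows, since away from the closed null set of triple ties the cells meet in pairs along $C^1$ surfaces. If the network were disconnected, the indicator of a proper union of cells would have zero gradient, which is impossible.

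Continuity of facet integrals follows from the implicit function theorem, (a) and dominated convergence. By the coarea formula, raising $w(y')$ by $\tau$ decreases the integral of $f(\cdot,y)$ over the cell of $y$ by
$$\int_0^\tau\int_{F_{yy'}(w+s\mathbf 1_{y'})}f(\cdot,y)\,d\sigma\,ds.$$
Together with invariance under a common shift of the weights, this gives (b).

In particular, the differential of $M$ is the Laplacian, whose kernel consists of the constants. Since $M$ is the gradient of the convex function $w\mapsto\int\phi$, it is injective modulo constants. It is onto by Kantorovich duality. This gives (c).

## Appendix B: Moments of the displacement

We prove (5). For $p\ge2$, the corresponding moment bound for bipartite matching was obtained up to logarithmic factors in [7]. We need it without them, and use the comparison method of Caffarelli and Peral [16].

Let $A_r(x)$ be the $L^p$ average of $|m|$ on $B(x,r)$. If $y$ is a maximizer at $x$, then (3) gives
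$$c(y-x)+c(T(x')-x')\le c(T(x')-x)+c(y-x').$$
Put $\ell=|y-x|$, and choose $\epsilon$ with $2(\frac12+2\epsilon)^p<1$. The inequality forces $|m(x')|\ge\epsilon\ell$ whenever $x'$ is within $\epsilon\ell$ of $(x+y)/2$. Therefore
$$\ell\le CA_\ell(x),\tag{B1}$$
which is the second part of (5).

Fix $n>p$. Let $S$ be the map defined by (3) for the exponent $n$, with the same sites and volumes. Its displacement $s=S-\mathrm{id}$ also satisfies (B1). For $d\ge3$ and every $n\geq1$, the empirical measure of $N$ uniform points in the unit cube satisfies $\mathbb EW_n^n\le CN^{-n/d}$, where $W_n$ is its Wasserstein distance from the uniform measure [17]. By the triangle inequality and Lemma 1 for the exponent $n$, we get $\mathbb E|s(0)|^n\le C$. It is thus enough to prove the deterministic estimate
$$\int_{\mathbb T_L}|m|^n\le C\int_{\mathbb T_L}|s|^n.\tag{B2}$$

Let $s^\sharp(x)$ be the supremum of the $L^p$ averages of $|s|$ on balls centred at $x$.

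*Comparison claim.* There is $C_0$ such that, for every $\epsilon>0$ and all sufficiently small $\eta$, the conditions
$$\lambda\le\eta\rho,\qquad s^\sharp(x)\le\eta\lambda,\qquad A_r(x)\le2^d\lambda\ \text{ for all }r\ge\rho$$
imply
$$\int_{B(x,6\rho)}(|m|-C_0\lambda)_+^p\le\epsilon\lambda^p\rho^d.\tag{B3}$$

To prove the claim, take any sequence satisfying the conditions with $\eta\to0$, and rescale to $x=0$, $\rho=1$. Put $u=m/\lambda$, and divide $w$ and $\phi$ by $\lambda^{p-1}$. Then $\nabla\phi=\nabla c(u)$, and
$$w(y)-\phi(x)\le\lambda\,c\big((y-x)/\lambda\big),$$
with equality for $y=T(x)$.

Normalize $\phi$ by a constant and pass to a subsequence. We may assume that $u\rightharpoonup u_0$ in $L^p_{\rm loc}$, that $\phi\to\phi_0$ in $L^q_{\rm loc}$, and that $c(u)\,dx$ converges locally to a measure $\tau\ge c(u_0)\,dx$. By (B1), $|m(x)|+|s(x)|\le o(1)(1+|x|)$.

For $b\in\mathbb R^d$, the map $S_b(x)=S(x+\lambda b)$ pushes Lebesgue measure to the same measure as $T$. Also $(S_b-\mathrm{id})/\lambda\to b$ in $L^p_{\rm loc}$. For a test function $\zeta\ge0$, it follows that
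$$\frac{\zeta(S_b)-\zeta(T)}\lambda\rightharpoonup(b-u_0)\cdot\nabla\zeta\quad\text{in }L^p,$$
with supports in a fixed compact set. The left side has integral zero, so $\operatorname{div}u_0=0$.

The identity $\int(\zeta w)(T)=\int(\zeta w)(S_b)$ gives
$$\int\zeta(T)\,c(u)\le\int\zeta(S_b)\,c\Big(\frac{S_b-\mathrm{id}}\lambda\Big)+\int\phi\,\frac{\zeta(S_b)-\zeta(T)}\lambda .$$
Pass to the limit and integrate by parts. We find that $\tau$ has a density, and that almost everywhere
$$c(u_0)\le\tau\le c(b)+\nabla\phi_0\cdot(u_0-b)\quad\text{for all }b.$$
Hence $\tau=c(u_0)$ and $\nabla\phi_0=\nabla c(u_0)$. So $u\to u_0$ strongly, and $\phi_0$ is $q$-harmonic. Such functions satisfy $\sup_{B(0,6)}|\nabla\phi_0|^q\le C\int_{B(0,12)}|\nabla\phi_0|^q$ [18]. Thus $|u_0|\le C_0$ on $B(0,6)$, with $C_0$ depending only on $d$ and $p$. This proves the claim.

*Proof of (B2).* Put $m^\sharp(x)=\sup_r\min(\eta r,A_r(x))$. This function is bounded and lower semicontinuous, and $|m|\le C_\eta m^\sharp$ by (B1). With $C_1=C_0+12^d$, define
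$$\Omega=\{m^\sharp>\lambda\},\qquad \Omega'=\{m^\sharp>C_1\lambda,\ s^\sharp\le\eta\lambda\}.$$
If $\Omega'$ is nonempty, optimality gives $\int|m|^p\le\int|s|^p\le(\eta\lambda)^pN$. For small $\eta$, the weak maximal inequality then shows that $\Omega$ is not the whole torus.

Take $x\in\Omega'$, and let $\rho$ be its distance from the complement of $\Omega$. Comparison with a nearest point of the complement gives $A_r(x)\le2^d\lambda$ whenever $r\ge\rho$ and $r>\lambda/\eta$. Since $m^\sharp(x)>C_1\lambda$, we must have $\rho>\lambda/\eta$. So (B3) applies.

On $B(x,5\rho)$, the averages $A_r$ with $r\ge\rho$ are at most $12^d\lambda$. The smaller averages are controlled by (B3) and the weak maximal inequality. Hence $|\Omega'\cap B(x,5\rho)|\le C\epsilon\rho^d$, and Vitali's covering lemma gives $|\Omega'|\le C\epsilon|\Omega|$.

Integrating against $n\lambda^{n-1}d\lambda$, we obtain
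$$\int(m^\sharp)^n\le C\epsilon\,C_1^n\int(m^\sharp)^n+(C_1/\eta)^n\int(s^\sharp)^n.$$
Choose $\epsilon$ small enough to absorb the first term. Since $n>p$, the maximal inequality gives (B2). ∎
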